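\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\LF}{L^2_{\mathcal{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\textbf{A short proof of the maximum principle for infinite dimensional SDEs with control in the drift}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Al-Hussein's maximum principle for a stochastic differential equation in a separable Hilbert space driven by a continuous martingale. As in his theorem, the control domain may be non-convex, the noise coefficient is free of the control, the filtration is continuous, and the covariance rate of the martingale is dominated by a nuclear operator. The proof applies an exact formula for the increment of the cost to a nested sequence of spikes and ends by dominated convergence. It uses no expansion of the perturbed state, no Lebesgue points and no It\^o formula. Apart from Lipschitz and growth bounds, the data need only be differentiable in the state and continuous in the control.
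\end{abstract}

\section{Introduction}\label{sec1}
Let $M$ be a continuous martingale in a separable Hilbert space $K$. We consider the controlled stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX(t)=F(X(t),u(t))\,dt+G(X(t))\,dM(t),\quad 0\le t\le T,\qquad X(0)=x_0,
\end{equation}
and the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\ell(X(t),u(t))\,dt+h(X(T))\Big].
\end{equation}
Al-Hussein \cite[Theorem~5.3]{A12} proved that an optimal control minimizes the Hamiltonian over the control domain, convex or not. He also proved a converse under convexity assumptions \cite[Theorem~6.1]{A12}. Theorems~\ref{main} and~\ref{suff} below reach the same conclusions, in the same setting, by a simpler argument. Their assumptions are weaker than his: Fr\'echet differentiability in $x$, continuity in $u$, and Lipschitz and growth bounds.

The proof in \cite{A12} follows the standard scheme, for which see Bensoussan \cite{Be} and Yong \& Zhou \cite{YZ}. A spike is placed at a Lebesgue point, and variational equations are introduced for the state and the running cost. The difference quotients are shown to converge to their solutions, which is most of the work. It\^o's formula then eliminates those solutions in favour of the adjoint process. A last argument removes the expectation from the resulting inequality.

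We argue as follows. Suppose that a value $v$ lowers the Hamiltonian on a set of positive measure in $[0,T]\times\Omega$. Bisect $[0,T]$ repeatedly, always keeping the half that carries more of this set, and switch the control to $v$ on the part of the set that remains after $n$ steps. The integrated Hamiltonian drops by at least a constant times $2^{-n}$, while the state moves by $O(2^{-n})$. The change in cost equals the change in the Hamiltonian plus two first order remainders. These are $o(2^{-n})$ by the definition of the derivative and dominated convergence. So the cost drops, and the control was not optimal.

Several of the ingredients are known. Working with the increment of the cost is Rozonoer's method \cite{Ro} in deterministic control. The identity we use (Lemma~\ref{increment}) is the computation behind the usual sufficiency proofs, including the one in \cite{A12}. For finite dimensional diffusions, Mou \& Yong \cite{MY} applied a Hamiltonian representation of the increment to spike variations. Choosing a short interval that carries at least its share of the gain is a device from the method of successive approximations; see Chernousko \& Lyubushin \cite{CL}, Kerimkulov et al.\ \cite[Lemma~3.2]{KSS} and, with dyadic intervals, Ji \& Xu \cite{JX}. Another way of avoiding Lebesgue points is used in \cite[Section~7]{CF}, and deterministic maximum principles without continuous differentiability can be found in \cite{BY}. We solve the adjoint equation by the transposition idea of L\"u \& Zhang \cite{LZ}, who also noted that it supplies the duality needed in control.

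The closest arguments known to us are the increment arguments of \cite{MY}, \cite{KSS} and the recent paper of Ma et al.\ \cite{MMT}. They are finite dimensional, but they allow the control to enter the noise, which we do not. In \cite[Lemma~2.3]{KSS} the remainder is estimated by a second order Taylor formula, using bounded second derivatives, a noise coefficient affine in $x$ and an $L^\infty$ bound on the adjoint process. In \cite{MMT} the expansion of the state is avoided by means of a smooth random field and the It\^o--Wentzell formula. Our simplification lies in the treatment of the remainder. Nested spikes give perturbed controls that are eventually equal to the optimal one at almost every point, and state perturbations that are square summable. Hence we differentiate only once, only along the optimal pair, and we estimate the perturbed state only once, by Gronwall's inequality. No result of \cite{A12} is used, and the solvability of the adjoint equation, which \cite{A12} quotes from \cite{A09}, is proved here.

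Sections~\ref{sec2} and~\ref{sec3} fix the notation and the assumptions. Section~\ref{sec4} solves the adjoint equation and computes the increment of the cost. The maximum principle is proved in Section~\ref{sec5}. Section~\ref{sec6} contains the converse and an example.

\section{Preliminary notation}\label{sec2}
The setting is that of \cite{A12}. We work on a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$ with a filtration $\{\mathcal{F}_t\}$ that is \emph{continuous}: all square integrable $K$-valued martingales admit continuous versions. These versions form the space $\mathcal{M}^{2,c}$. We write $\mu=dt\otimes\mathbb{P}$ on $[0,T]\times\Omega$. For a separable Hilbert space $E$, the predictable elements of $L^2(\mu;E)$ form the space $\LF(0,T;E)$. The Hilbert--Schmidt operators on $K$ form the space $L_2(K)$, with scalar product $\ip{\cdot}{\cdot}_2$ and norm $\|\cdot\|_2$.

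The martingale $M\in\mathcal{M}^{2,c}$ has tensor quadratic variation $\int_0^t\Q(s)\,ds$. Here $\Q(\cdot)$ is taken predictable, and $0\le\Q(t)\le\Q$ for a fixed nuclear operator $\Q$. We need only the construction of the stochastic integral, for which see \cite{MP}. Simple integrands are finite sums of processes $1_{(s,t]\times B}\,S$, where $B\in\mathcal{F}_s$ and $S$ is a bounded operator on $K$. They are dense in the Hilbert space $\Lambda^2$ of integrands. For $\Phi\in\Lambda^2$ we have $\int_0^\cdot\Phi\,dM\in\mathcal{M}^{2,c}$ and
\begin{equation}\label{iso}
\E\Big|\int_0^T\Phi\,dM\Big|^2=\E\int_0^T\|\Phi(t)\Q^{1/2}(t)\|_2^2\,dt=\|\Phi\|_{\Lambda^2}^2 .
\end{equation}
Let $L_\Q$ be the space of Hilbert--Schmidt operators from $\Q^{1/2}(K)$ to $K$. As $\Q(t)\le\Q$, the operator $\Q^{1/2}(t)$ is $\Q^{1/2}$ times a contraction. Therefore
\begin{equation}\label{dom}
\|\Phi\,\Q^{1/2}(t)\|_2\le\|\Phi\|_{L_\Q}\qquad(\Phi\in L_\Q),
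\end{equation}
and $\LF(0,T;L_\Q)\subset\Lambda^2$.

A martingale $N\in\mathcal{M}^{2,c}$ with $N(0)=0$ is \emph{very strongly orthogonal} to $M$ if $\E[M(\tau)\otimes N(\tau)]=0$ for every stopping time $\tau\le T$. We denote the set of such $N$ by $\mathcal{N}$. The next lemma is the Kunita--Watanabe decomposition \cite{KW} in this setting (cf.\ \cite{A09}).

\begin{lem}\label{kw}
Every $L\in\mathcal{M}^{2,c}$ can be written uniquely as $L=L(0)+\int_0^\cdot Z\,dM+N$ with $Z\in\Lambda^2$ and $N\in\mathcal{N}$. Moreover, $N(T)$ is orthogonal in $L^2(\Omega;K)$ to $\mathcal{I}=\{\int_0^T\Phi\,dM:\Phi\in\Lambda^2\}$.
\end{lem}
\begin{proof}
Let $N\in\mathcal{M}^{2,c}$ with $N(0)=0$. By the optional stopping characterization of martingales, $N\in\mathcal{N}$ if and only if $\ip{M}{a}\ip{N}{b}$ is a martingale for all $a,b\in K$. This means that
\[
\E\big[1_B\ip{M(t)-M(s)}{a}\ip{N(T)}{b}\big]=0\qquad(s<t,\ B\in\mathcal{F}_s,\ a,b\in K).
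\]
The variables $1_B\ip{M(t)-M(s)}{a}\,b$ span a dense subspace of $\mathcal{I}$, as one sees by expanding $M(t)-M(s)$ in an orthonormal basis. Hence $N\in\mathcal{N}$ if and only if $N(T)\perp\mathcal{I}$. By \eqref{iso}, $\mathcal{I}$ is a closed subspace isometric to $\Lambda^2$. It remains to project $L(T)-L(0)$ onto it.
\end{proof}

\section{Formulation of the control problem}\label{sec3}
The control domain $U$ is any nonempty subset of a separable Hilbert space $\mathcal{O}$. The \emph{admissible controls} are the $U$-valued elements of $\LF(0,T;\mathcal{O})$. The data are $x_0\in K$ and mappings $F:K\times U\to K$, $G:K\to L_\Q$, $\ell:K\times U\to\mathbb{R}$ and $h:K\to\mathbb{R}$. We make two assumptions.

\medskip\noindent
(A1) $F,G,\ell,h$ are Fr\'echet differentiable in $x$, and $F,\ell$ are continuous in $u$.

\smallskip\noindent
(A2) There is a constant $C$ such that, for all $x,x'\in K$ and $u\in U$,
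\begin{gather*}
|F(x,u)-F(x',u)|+\|G(x)-G(x')\|_{L_\Q}\le C|x-x'|,\\
|\ell(x,u)-\ell(x',u)|+|h(x)-h(x')|\le C(1+|x|+|x'|)\,|x-x'|,\\
|F(0,u)|^2+\|G(0)\|_{L_\Q}^2+|\ell(0,u)|\le C(1+|u|^2).
\end{gather*}

For each admissible $u$, the usual Picard iteration gives a unique continuous adapted solution $X^u$ of \eqref{sde}, and $\sup_t\E|X^u(t)|^2<\infty$. Thus $J(u)$ is finite. An admissible control is \emph{optimal} if it minimizes $J$. From now on the value of $C$ may change from line to line, and we often omit the time argument of a process.

\begin{rk}
Assumption (E1) of \cite{A12} asks for continuous differentiability in $x\in K$ and in $u\in\mathcal{O}$, with $F_x,F_u,G_x,\ell_x,\ell_u$ bounded and $|h_x(x)|\le C(1+|x|)$. It implies (A1), and it implies (A2) by the mean value inequality. Assumption (E2) of \cite{A12}, that $\ell_x$ is Lipschitz in $u$, is not needed here. The proofs below are unchanged if $F,G,\ell$ also depend measurably on $t$, with (A2) uniform in $t$.
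\end{rk}

\section{Duality}\label{sec4}
Let $\W$ be the Hilbert space $\LF(0,T;K)\times\Lambda^2$, with scalar product $(\cdot,\cdot)_\W$. For $w=(b,\Phi)\in\W$ let $\|w\|_t$ be the norm of $1_{[0,t]}w$, and put
\[
x_w(t)=\int_0^tb\,ds+\int_0^t\Phi\,dM .
\]
The Cauchy--Schwarz inequality and \eqref{iso} give
\begin{equation}\label{xw}
\E|x_w(t)|^2\le(T+1)\|w\|_t^2 .
\end{equation}
Given $\xi\in L^2(\Omega,\mathcal{F}_T;K)$ and $f\in\LF(0,T;K)$, consider the backward equation
\begin{equation}\label{bsde}
Y(t)=\xi+\int_t^Tf\,ds-\int_t^TZ\,dM-\big(N(T)-N(t)\big).
\end{equation}
A \emph{solution} is a triple with $(Y,Z)\in\W$ and $N\in\mathcal{N}$ that satisfies \eqref{bsde} for all $t\in[0,T]$, almost surely.

\begin{lem}\label{duality}
Equation \eqref{bsde} has a unique solution, and $(Y,Z)$ is the only $W\in\W$ such that
\begin{equation}\label{dual}
(W,w)_\W=\E\Big[\ip{\xi}{x_w(T)}+\int_0^T\ip{f}{x_w}\,dt\Big]\qquad\text{for all }w\in\W .
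\end{equation}
\end{lem}
\begin{proof}
Let $L(t)=\E[\xi+\int_0^Tf\,ds\mid\mathcal{F}_t]$. Conditioning \eqref{bsde} on $\mathcal{F}_t$ forces $Y(t)=L(t)-\int_0^tf\,ds$. With this $Y$, equation \eqref{bsde} says exactly that $L=L(0)+\int_0^\cdot Z\,dM+N$. So Lemma~\ref{kw} gives existence and uniqueness.

For $w=(b,0)$, Fubini's theorem turns the right side of \eqref{dual} into
\[
\E\int_0^T\Big\langle\xi+\int_s^Tf\,dt,\,b(s)\Big\rangle ds=\E\int_0^T\ip{Y(s)}{b(s)}\,ds .
\]
For $w=(0,\Phi)$ the process $x_w$ is a martingale. As $f$ is adapted, we may replace $x_w(t)$ by $x_w(T)$, and the right side becomes $\E\ip{L(T)}{x_w(T)}$. Both $L(0)$ and $N(T)$ are orthogonal to $x_w(T)$, so by \eqref{iso} this is the scalar product of $Z$ and $\Phi$ in $\Lambda^2$. By linearity $(Y,Z)$ satisfies \eqref{dual}, and \eqref{dual} clearly determines $W$.
\end{proof}

For $x,y\in K$, $u\in U$ and $z\in L_2(K)$, the \emph{Hamiltonian} is
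\[
H(t,x,u,y,z)=\ell(x,u)+\ip{F(x,u)}{y}+\ip{G(x)\Q^{1/2}(t)}{z}_2 .
\]
By (A1), (A2) and \eqref{dom}, it is Fr\'echet differentiable in $x$, and
\begin{equation}\label{lip}
|H(t,x,u,y,z)-H(t,x',u,y,z)|\le C(1+|x|+|x'|+|y|+\|z\|_2)\,|x-x'| .
\end{equation}
Fix an admissible control $u^*$, not necessarily optimal, and let $X^*=X^{u^*}$. Its \emph{adjoint equation} is
\begin{equation}\label{adj}
\left\{\begin{aligned}
-dY(t)&=\nabla_xH\big(t,X^*,u^*,Y,Z\Q^{1/2}(t)\big)\,dt-Z(t)\,dM(t)-dN(t),\\
Y(T)&=\nabla h(X^*(T)),
\end{aligned}\right.
\end{equation}
understood in the sense of \eqref{bsde}.

\begin{lem}\label{adjoint}
Under {\rm(A1)--(A2)}, equation \eqref{adj} has a unique solution $(Y^*,Z^*,N^*)$.
\end{lem}
\begin{proof}
Put $\xi=\nabla h(X^*(T))$. For $W=(Y,Z)$ and $w$ in $\W$ put
\[
f_W=\nabla_xH\big(t,X^*,u^*,Y,Z\Q^{1/2}(t)\big),\qquad
Vw=\big(F_x(X^*,u^*)x_w,\;G_x(X^*)x_w\big).
\]
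These processes are predictable, since directional derivatives are limits of difference quotients. By (A2), \eqref{lip} and \eqref{xw}, $\xi$ and $f_W$ are square integrable and $Vw\in\W$. By Lemma~\ref{duality}, the solutions of \eqref{adj} correspond one to one to those $W$ that satisfy \eqref{dual} with $f=f_W$. By the definition of $H$, this condition reads
\[
(W,w-Vw)_\W=\E\Big[\ip{\xi}{x_w(T)}+\int_0^T\ell_x(X^*,u^*)x_w\,dt\Big]\qquad\text{for all }w\in\W .
\]
The right side is a bounded linear functional of $w$. By \eqref{xw} there is a constant $c$ with $\|Vw\|_t^2\le c\int_0^t\|w\|_s^2\,ds$, and iteration gives $\|V^k\|^2\le(cT)^k/k!$. So $1-V$ has the bounded inverse $\sum_{k\ge0}V^k$, and the Riesz representation theorem yields exactly one $W$.
\end{proof}

We abbreviate
\[
H^*(t,x,u)=H\big(t,x,u,Y^*(t),Z^*(t)\Q^{1/2}(t)\big),\qquad
f^*(t)=\nabla_xH^*(t,X^*(t),u^*(t)).
\]

\begin{lem}\label{increment}
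Assume {\rm(A1)--(A2)}. Let $u$ be admissible, $X=X^u$ and $\Delta=X-X^*$. Then
\begin{align*}
J(u)-J(u^*)={}&\E\int_0^T\big[H^*(t,X,u)-H^*(t,X^*,u^*)-\ip{f^*}{\Delta}\big]\,dt\\
&+\E\big[h(X(T))-h(X^*(T))-\ip{\nabla h(X^*(T))}{\Delta(T)}\big].
\end{align*}
\end{lem}
\begin{proof}
We have $\Delta=x_w$ for $w=\big(F(X,u)-F(X^*,u^*),\,G(X)-G(X^*)\big)\in\W$. With $W=(Y^*,Z^*)$, the definition of $H$ gives
\[
\E\int_0^T\big[\ell(X,u)-\ell(X^*,u^*)\big]dt
=\E\int_0^T\big[H^*(t,X,u)-H^*(t,X^*,u^*)\big]dt-(W,w)_\W .
\]
Substitute \eqref{dual}, with $f=f^*$ and $\xi=\nabla h(X^*(T))$, and add the difference of the terminal costs.
\end{proof}

\section{Maximum principle}\label{sec5}
\begin{thm}\label{main}
Assume {\rm(A1)--(A2)}, and let $u^*$ be an optimal control with state $X^*$. Then \eqref{adj} has a unique solution $(Y^*,Z^*,N^*)$, and for $\mu$-almost every $(t,\omega)$,
\begin{equation}\label{mp}
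\begin{split}
&H\big(t,X^*(t),v,Y^*(t),Z^*(t)\Q^{1/2}(t)\big)\\
&\qquad\ge H\big(t,X^*(t),u^*(t),Y^*(t),Z^*(t)\Q^{1/2}(t)\big)\qquad\text{for all }v\in U .
\end{split}
\end{equation}
\end{thm}
\begin{proof}
The first assertion is Lemma~\ref{adjoint}. As $U$ is separable and $H$ is continuous in $v$, it suffices to prove the inequality $\mu$-a.e.\ for each fixed $v\in U$. Suppose that this fails for some $v$. Then, for some $\delta>0$, the predictable set
\[
A=\big\{H^*(t,X^*,v)\le H^*(t,X^*,u^*)-\delta,\quad|F(X^*,v)-F(X^*,u^*)|\le1/\delta\big\}
\]
has $\mu(A)>0$. Repeated bisection gives intervals $[0,T]=I_0\supset I_1\supset\cdots$, with $I_n$ of length $2^{-n}T$, such that $A_n=A\cap(I_n\times\Omega)$ satisfies $\mu(A_n)\ge2^{-n}\mu(A)$. Let $u_n$ be the admissible control equal to $v$ on $A_n$ and to $u^*$ elsewhere. Put $X_n=X^{u_n}$ and $\Delta_n=X_n-X^*$. Constants below may depend on $\delta$ but not on $n$.

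By \eqref{sde},
\begin{align*}
\Delta_n(t)={}&\int_0^t1_{A_n}\big[F(X^*,v)-F(X^*,u^*)\big]ds\\
&+\int_0^t\big[F(X_n,u_n)-F(X^*,u_n)\big]ds+\int_0^t\big[G(X_n)-G(X^*)\big]dM .
\end{align*}
The first integral has norm at most $2^{-n}T/\delta$. Hence (A2) and \eqref{xw} give $\E|\Delta_n(t)|^2\le C4^{-n}+C\int_0^t\E|\Delta_n(s)|^2ds$, and by Gronwall's inequality
\begin{equation}\label{gron}
\sup_{t\le T}\E|\Delta_n(t)|^2\le C4^{-n}.
\end{equation}

With the convention $0/0=0$, define
\begin{align*}
r_n&=\frac{H^*(t,X_n,u_n)-H^*(t,X^*,u_n)-\ip{f^*}{\Delta_n}}{|\Delta_n|},\\
\rho_n&=\frac{h(X_n(T))-h(X^*(T))-\ip{\nabla h(X^*(T))}{\Delta_n(T)}}{|\Delta_n(T)|}.
\end{align*}
Since $H^*(t,X^*,u_n)-H^*(t,X^*,u^*)\le-\delta1_{A_n}$, optimality and Lemma~\ref{increment} give
\[
0\le J(u_n)-J(u^*)\le-\delta\mu(A_n)+\E\int_0^Tr_n|\Delta_n|\,dt+\E\big[\rho_n|\Delta_n(T)|\big].
\]
Multiplying by $2^n$ and using the Cauchy--Schwarz inequality and \eqref{gron}, we obtain
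\begin{equation}\label{key}
\delta\mu(A)\le C\big(\|r_n\|_{L^2(\mu)}+\|\rho_n\|_{L^2(\mathbb{P})}\big).
\end{equation}

Let $D(t)=(\sum_n|\Delta_n(t)|^2)^{1/2}$. By \eqref{gron}, $\sup_t\E[D(t)^2]<\infty$. In particular $\Delta_n\to0$ $\mu$-a.e.\ and $\Delta_n(T)\to0$ a.s. The intervals $I_n$ are nested and have at most one common point. At every other $t$ we have $u_n(t)=u^*(t)$ for all large $n$. So the definition of the Fr\'echet derivative gives $r_n\to0$ $\mu$-a.e.\ and $\rho_n\to0$ a.s. Finally, \eqref{lip} and (A2) give the square integrable bounds
\begin{align*}
|r_n|&\le C\big(1+|X^*|+D+|Y^*|+\|Z^*\Q^{1/2}(t)\|_2\big),\\
|\rho_n|&\le C\big(1+|X^*(T)|+D(T)\big).
\end{align*}
By dominated convergence the right side of \eqref{key} tends to $0$. This contradicts $\mu(A)>0$.
\end{proof}

\begin{rk}
The absence of the control from $G$ is what makes \eqref{gron} hold. A spike in the noise coefficient would in general move the state by an amount of order $2^{-n/2}$, and the remainders could no longer be neglected. Like \cite{A12}, we do not treat that case.
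\end{rk}

\section{Sufficient conditions for optimality}\label{sec6}
Lemma~\ref{increment} also yields the converse, again without derivatives in the control.

\begin{thm}\label{suff}
Assume {\rm(A1)--(A2)}. Let $u^*$ be admissible, with state $X^*$ and adjoint triple $(Y^*,Z^*,N^*)$. Suppose that $U$ and $h$ are convex and that, for $\mu$-almost every $(t,\omega)$, the function $H^*(t,\cdot,\cdot)$ is convex on $K\times U$ and \eqref{mp} holds. Then $u^*$ is optimal.
\end{thm}
\begin{proof}
Let $u$ be admissible. We show that both brackets in Lemma~\ref{increment} are nonnegative. For the second this is the convexity of $h$. For the first, fix $(t,\omega)$ at which the hypotheses hold. For $\lambda>0$,
\[
\frac{\lambda}{1+\lambda}\,(X,u)+\frac1{1+\lambda}\,(X^*-\lambda\Delta,u^*)=\Big(X^*,\frac{\lambda u+u^*}{1+\lambda}\Big)\in K\times U .
\]
By \eqref{mp}, the value of $H^*$ at this point is at least $H^*(t,X^*,u^*)$. Convexity therefore gives
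\[
H^*(t,X,u)-H^*(t,X^*,u^*)\ge\frac{H^*(t,X^*,u^*)-H^*(t,X^*-\lambda\Delta,u^*)}{\lambda}.
\]
The right side tends to $\ip{f^*}{\Delta}$ as $\lambda\downarrow0$.
\end{proof}

\begin{ex}
Consider a linear quadratic problem of the kind discussed in \cite{Be} and \cite[Example~6.4]{A12}. Let $G$ be continuous and affine, and let
\[
F(x,u)=F_1x+F_2u,\quad\ell(x,u)=\tfrac12\ip{Px}{x}+\tfrac12\ip{Ru}{u},\quad h(x)=\tfrac12\ip{P_1x}{x},
\]
where all operators are bounded and $P,R,P_1$ are self-adjoint. The derivatives of $\ell$ are in general unbounded, so (E1) fails, but (A1)--(A2) hold. For any $U$, Theorem~\ref{main} shows that an optimal control minimizes
\[
v\mapsto\tfrac12\ip{Rv}{v}+\ip{F_2v}{Y^*(t)}
\]
over $U$, $\mu$-a.e. If $U$ is convex and $P,R,P_1$ are nonnegative, Theorem~\ref{suff} shows that this condition is also sufficient.
\end{ex}

\end{document}
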